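# Sharp Limits of the Reduction to Regular Models in Empirical Bayes Variable Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yuan and Lin (2005) linked Bayesian variable selection to the LASSO by discarding nonregular models, those whose LASSO fit has a zero coefficient. They proved that under orthogonal design this never discards the most probable model. We determine how far that result extends, for given hyperparameters with prior weight $w\le1$ per predictor. Over all designs, the smallest nonregular model that can be most probable has size asymptotic to $2\sqrt\pi\,w^{-1}\log^{3/2}(1/w)$ as $w\to0$, whatever the tuning parameter. At $w=1$ five predictors suffice, and every regular model can fall short by a factor exponential in the number $p$ of predictors. For nearly orthogonal designs and fixed standardized hyperparameters, an explicit sharp threshold for the irrepresentable constant decides whether the reduction is valid for all responses. For Gaussian designs with $p\to\infty$, $p=o(n)$ and $w=1$, validity for all responses and tuning parameters ends at $p\approx2.289\sqrt n$.

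**Key Words:** Model selection; LASSO; Spike and slab prior; Laplace approximation; Irrepresentable condition; Phase transition.

## 1 Introduction

We study the models of highest posterior probability, or *best models*, in the Gaussian regression
$$Y=X\beta+\varepsilon,\qquad \varepsilon\sim N_n(0,\sigma^2I),$$
with $p$ standardized predictors. A model is a set $\gamma$ of predictors. Coefficients outside $\gamma$ vanish, and those inside have independent double exponential priors.

Within each model the posterior mode is a LASSO estimate (Tibshirani, 1996). Yuan and Lin (2005) call the model *regular* if this estimate has no zero coordinate. The Laplace approximation is available only for regular models, so their analysis begins by arguing that the others can be ignored. This reduction, together with a prior weight $w=1$ per predictor, identifies the LASSO model as an approximate best model. Their Theorem 4.1(i) proves the reduction for orthogonal designs. For other designs they give a large sample argument, without error bounds in the dimension.

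The reduction was later used for additive models (Curtis, Banerjee and Ghosal, 2014) and graphical models (Banerjee and Ghosal, 2015); see also the survey of Banerjee, Castillo and Ghosal (2021). Other work on double exponential priors avoids it. Hans (2010) evaluates marginal likelihoods numerically for small models. Castillo, Schmidt-Hieber and van der Vaart (2015) approximate the posterior by a normal mixture, under sparsity and design conditions, when the penalty is small enough to wash out. High dimensional theory for the Laplace approximation, such as Shun and McCullagh (1995) and Barber, Drton and Tan (2016), does not address a mode at a kink. To our knowledge, the range of validity of the reduction has not been determined beyond orthogonal designs.

In this paper we construct examples in which the reduction fails, and prove matching guarantees. The cause of failure is simple. Inclusion of a predictor is governed by the residual from the posterior *mean*, while regularity is governed by the residual from the posterior *mode*. Each marginally significant predictor separates the two a little, and these separations can add up. We find the asymptotically sharp threshold over all designs, and also the threshold for each individual nearly orthogonal design. Our examples contradict no theorem of Yuan and Lin.

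Section 2 fixes the notation, and Section 3 derives three facts about the exact posterior. Section 4 treats arbitrary designs and Section 5 nearly orthogonal ones. Section 6 applies the results to Gaussian and well conditioned designs, and Section 7 summarizes. The main proofs are in the appendices.

## 2 Model Formulation

Yuan and Lin give each included coefficient the density $\frac\tau2e^{-\tau|u|}$ and take
$$P(\gamma)\propto q^{|\gamma|}(1-q)^{p-|\gamma|}\sqrt{\det X_\gamma'X_\gamma}.$$
Their tuning parameter is $\lambda=2\sigma^2\tau$ and their weight is $w=\frac{q}{1-q}\frac\tau2\sqrt{2\pi\sigma^2}$. We treat these as given and assume $0<w\le1$ throughout.

Rescale the centered columns $x_j$ of $X$ to unit length, and put
$$y=Y/\sigma,\qquad t=\frac{\lambda}{2\sigma\sqrt{n-1}},\qquad K=\frac{\sqrt{2\pi}}w,\qquad G=X'X.$$
With the coefficients rescaled accordingly, $P(\gamma\mid Y)$ is proportional to
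$$F(\gamma)=K^{-|\gamma|}\sqrt{\det G_\gamma}\int e^{-H(\beta_\gamma)}\,d\beta_\gamma,\qquad H(\beta)=\tfrac12\|y-X\beta\|^2+t\|\beta\|_1. \tag{2.1}$$
Models with singular $G_\gamma$ have probability zero and are ignored. Let $\beta^*_\gamma$ be the minimizer of $H$ within $\gamma$, and $h(\gamma)$ the minimum. The model is regular if $\beta_\gamma^*$ has no zero coordinate. The empty model is regular.

**Definition 2.1** *A design is* safe *at $(w,t)$ if, for every response, every best model is regular.*

Theorem 4.1(i) of Yuan and Lin says that orthogonal designs are safe at $(1,t)$ for all $t>0$.

Our constants come from the problem with one predictor. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Write $\bar\Phi=1-\Phi$ and $u^\pm=\max(\pm u,0)$, and define
$$M(a)=\int_0^\infty e^{-au-u^2/2}du,\qquad Z_t(z)=\int e^{zu-t|u|-u^2/2}du=M(t-z)+M(t+z).$$
A single predictor with $x'y=z$ has posterior odds $Z_t(z)/K$. The function $Z_t$ is even and strictly increasing on $[0,\infty)$, and $Z_t(t)<\sqrt{2\pi}\le K$. Hence there is a unique $b=b(w,t)>0$ with $Z_t(t+b)=K$. At the inclusion threshold $z=t+b$ the posterior mode is $b$, and the posterior mean $(\log Z_t)'(t+b)$ is $b+m$, where
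$$m=2tM(b+2t)/K.$$
We put
$$\Lambda(w,t)=b/m. \tag{2.2}$$
As $t\to\infty$ we have $m\to1/K$ and $b\uparrow b_w$, where $M(-b_w)=K$. Equivalently,
$$e^{-b_w^2/2}=w\,\Phi(b_w). \tag{2.3}$$
Numerically, $b_1\approx0.7286$.

## 3 Posterior Analysis

Fix a model $\gamma$. Let $\Omega=G_\gamma^{-1}$, and let $\mu$ be the posterior mean of $\beta$ given $\gamma$, extended by zeros. Integration by parts gives
$$X_\gamma'(y-X\mu)=t\,E\operatorname{sgn}(\beta_\gamma). \tag{3.1}$$
For a sign vector $s$, put $m_j=2tP(s_j\beta_j<0)$. Then (3.1) implies
$$\beta^s:=\Omega(X_\gamma'y-ts)=\mu_\gamma-\Omega\,(s_jm_j)_{j\in\gamma}. \tag{3.2}$$
If $s_j\beta_j^s\ge0$ for all $j$, the optimality conditions for $H$ show that $\beta^s=\beta^*_\gamma$. Thus (3.2) describes the gap between mean and mode.

### 3.1 Marginal Densities

We use the inequality of Brascamp and Lieb (1976): if $Q$ is positive definite and $g$ is convex, a density proportional to $\exp\{-\frac12\beta'Q\beta-g(\beta)\}$ has covariance at most $Q^{-1}$.

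**Lemma 3.1** *Let $B$ and $D$ be disjoint, with $G_{B\cup D}$ nonsingular, and let*
$$V(u)=-\log\int\exp\{-\tfrac12\|y-X_B\beta-X_Du\|^2-t\|\beta\|_1\}\,d\beta.$$
*Then $G_D-G_{DB}G_B^{-1}G_{BD}\preceq\nabla^2V\preceq G_D$.*

*Proof.* Differentiation gives
$$\nabla V=-X_D'(y-X_Du-X_BE_u\beta),\qquad \nabla^2V=G_D-G_{DB}\operatorname{Cov}_u(\beta)G_{BD},$$
where the moments refer to the normalized integrand. Now use $0\preceq\operatorname{Cov}_u(\beta)\preceq G_B^{-1}$. ∎

### 3.2 Best Models

**Lemma 3.2** *Let $\gamma$ be a best model, $j\in\gamma$ and $v=\Omega_{jj}$. There is a sign $s_j$ such that*

*(i) $P(s_j\beta_j<0)\le M(b+2t)/K\le w/2$, and so $m_j\le m$;*

*(ii) if $v\le2$, then $s_j\mu_j-vm_j\ge\sqrt v\,(1-\sqrt{v-1})\,b$.*

*Proof.* Note that $v\ge1$, and put $t'=t\sqrt v$. By Lemma 3.1, the density of $\xi=s_j\beta_j/\sqrt v$ has the form
$$f(u)=f(0)\exp\{zu-t'|u|-u^2/2-\Delta(u)\},$$
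with $\Delta(0)=\Delta'(0)=0$ and $0\le\Delta''\le v-1$. Choose $s_j$ so that $z\ge0$.

Since $v=\det G_{\gamma\setminus j}/\det G_\gamma$, formula (2.1) gives $Kf(0)=F(\gamma\setminus j)/F(\gamma)\le1$. This is the Savage–Dickey ratio (Dickey, 1971). Therefore
$$1\le Ee^{\Delta(\xi)}=f(0)Z_{t'}(z)\le Z_{t'}(z)/K. \tag{3.3}$$
Write $a=z-t'$, so that $Z_{t'}(t'+a)=\int e^{au-2t'u^--u^2/2}du$. This representation shows that $Z_{t'}(t'+b)\le Z_t(t+b)=K$. Hence (3.3) forces $a\ge b$, and
$$P(\xi<0)\le f(0)M(a+2t')\le M(b+2t)/K.$$
As $M(0)/K=w/2$, this proves (i).

The same representation gives $Z_{t'}(z)\le Ke^{a^2/2}$. By (3.3) and Jensen's inequality, $E\Delta\le a^2/2$. A nonnegative function with $\Delta''\le v-1$ satisfies $\Delta'^2\le2(v-1)\Delta$, so $|E\Delta'|\le a\sqrt{v-1}$. Finally, $\int f'=0$ gives
$$E\xi-2t'P(\xi<0)=a-E\Delta'\ge(1-\sqrt{v-1})\,b.$$
Multiplying by $\sqrt v$ proves (ii). ∎

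### 3.3 Nearly Orthogonal Designs

Let $r=r(X)=\|G-I\|$, in operator norm. Define
$$z=X'y-(G-I)\mu,\qquad \ell(u)=\log\{Z_t(u)/K\}. \tag{3.4}$$
The next lemma is a cavity calculation in the sense of Mézard, Parisi and Virasoro (1987); Mukherjee and Sen (2022) study related mean field approximations in regression. Its error depends only on the predictors being changed, and not on $p$.

**Lemma 3.3** *Suppose $r\le1/4$. For any model $\gamma$, any $T\subseteq\gamma$ and any $U$ disjoint from $\gamma$,*
$$\Big|\log\frac{F((\gamma\setminus T)\cup U)}{F(\gamma)}-\sum_{i\in U}\ell(z_i)+\sum_{i\in T}\ell(z_i)\Big|\le Cr\sum_{i\in T\cup U}(1+z_i^2), \tag{3.5}$$
*where $C$ depends only on $t$. Moreover, for $i\in\gamma$ we have $\mu_i-\ell'(z_i)\to0$ as $r\to0$, uniformly over all data and models for which $z_i$ lies in a given bounded set.*

*Proof.* Apply Lemma 3.1 with $B=\gamma\setminus T$ and $D=T\cup U$. Let $\Psi(u)=\|u\|^2/2-V(u)$, so that $\|\nabla^2\Psi\|\le r$. Averaging over the posterior given $\gamma$ yields
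$$E\nabla\Psi(\beta_T,0)=\mu_D+X_D'(y-X\mu)=z_D.$$
Hence $\|\nabla\Psi(0)-z_D\|\le rE\|\beta_T\|$. By (3.1), $|\mu_i-z_i|\le t$ on $\gamma$, and by the Brascamp–Lieb inequality each posterior variance is at most $4/3$. Taylor's theorem now gives
$$|\Psi(u)-\Psi(0)-z_D'u|\le r\|u\|^2+Cr\sum_{i\in T}(1+z_i^2). \tag{3.6}$$

The integrals in (2.1) for the two models are those of $\exp\{\Psi(u)-\|u\|^2/2-t\|u\|_1\}$ over $\mathbb R^T$ and over $\mathbb R^U$. By (3.6), each is bounded above and below by products of one dimensional integrals, which satisfy
$$\log\int e^{z_iu-t|u|-u^2/2\pm ru^2}du=\log Z_t(z_i)+O(r(1+z_i^2)).$$
Indeed, the derivative of the left side in the coefficient of $u^2$ is a second moment, which is $O(1+z_i^2)$. Also, $\det G_{B\cup T}/\det G_B$ lies in $[(1-r)^{|T|},1]$, and likewise for $U$. This proves (3.5).

With $T=\{i\}$ and $U=\emptyset$, the same bounds show that the log density of $\beta_i$ differs from $z_iu-t|u|-u^2/2-\log Z_t(z_i)$ by at most $ru^2+Cr(1+z_i^2)$. Dominated convergence gives the last claim. ∎

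## 4 Arbitrary Designs

Let $k^*(w,t)$ be the smallest size of a nonregular best model, over all $n$, $p$, designs and responses.

**Theorem 4.1**

*(i) Let $t>0$, $p\ge3$ and $0<R<\frac w2\Phi(b_w)^{-(p-2)}$. There is a full rank data set with $p$ predictors whose full model is nonregular and at least $R$ times as probable as every regular model. For sufficiently large $t$, depending on $p$, $w$ and $R$, the exponent $p-2$ can be replaced by $p-1$.*

*(ii) As $w\to0$, uniformly in $t>0$,*
$$k^*(w,t)=\frac{\log(2/w)}{\bar\Phi\big(\sqrt{2\log(1/w)}\big)}+O\big(\log^3(1/w)\big)\sim\frac{2\sqrt\pi\,\log^{3/2}(1/w)}{w}.$$

At $w=1$ the factor in (i) is about $\frac12(1.304)^{p-2}$. Thus five predictors defeat the reduction for any tuning parameter, and four do so for a large one.

The theorem also gives the threshold in $w$. Fix $\eta>0$, let $p$ be large, and put
$$w_p=2\sqrt\pi\,(\log p)^{3/2}/p.$$
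If $w\le(1-\eta)w_p$, every design with $p$ predictors is safe for every $t$. If $(1+\eta)w_p\le w\le1$, then for every $t$ some such design is unsafe; here we use that the factor in (i) increases with $w$. A guarantee free of design conditions therefore requires a weight far below the value $w=1$ that produces the LASSO.

## 5 Connection with the Irrepresentable Constant

The examples behind Theorem 4.1 are highly collinear, but failure does not require collinearity. Define
$$L(X)=\max_B\ \max_{j\notin B}\|G_B^{-1}G_{Bj}\|_1 .$$
The inequality $L(X)<1$ is the exact recovery condition of Tropp (2004), or the irrepresentable condition of Zhao and Yu (2006), imposed on all supports and signs. The same quantity decides safety, at a different threshold.

**Theorem 5.1**

*(i) If $r(X)<1/2$ and $L(X)<(1-2r(X))\Lambda(w,t)$, then $X$ is safe at $(w,t)$.*

*(ii) For all $w$, $t$ and $\eta>0$ there is $r_0>0$, independent of $n$ and $p$, with the following property. Every design with $r(X)\le r_0$ and $L(X)\ge(1+\eta)\Lambda(w,t)$ has a nonempty open set of responses on which the best model is unique and nonregular.*

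The least favorable tuning parameter can be identified.

**Proposition 5.1** $\ \inf_{t>0}\Lambda(w,t)=\lim_{t\to\infty}\Lambda(w,t)=\sqrt{2\pi}\,b_w/w$.

Consider a sequence of designs with $r(X)\to0$, and take $w=1$. The orthogonal design conclusion of Yuan and Lin eventually holds for all tuning parameters if $\limsup L(X)<\sqrt{2\pi}\,b_1\approx1.826$. It eventually fails for some fixed $t$ if $\liminf L(X)$ exceeds this number.

**Remark** The determinant in the prior is not responsible. Deleting it from (2.1) gives the usual independent Bernoulli prior. Lemma 3.3 and Theorem 5.1(ii) then hold with the same proofs. In Lemma 3.2 we obtain $Kf(0)\le\sqrt v$, and $v\le1/(1-r^2)$ by Appendix B. So Theorem 5.1(i) holds with $\Lambda(w/\sqrt{1-r^2},t)$ in place of $\Lambda(w,t)$, provided $w\le\sqrt{1-r^2}$.

## 6 Examples

By a *Gaussian design* we mean a matrix of independent standard normal entries whose columns are then centered and normalized.

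**Corollary 6.1** *Consider Gaussian designs with $p\to\infty$, $p/n\to0$ and $p/\sqrt n\to\rho\in[0,\infty]$. Fix $w$. The following hold with probability tending to one.*

*(i) For fixed $t$, the design is safe if $\rho<\sqrt{\pi/2}\,\Lambda(w,t)$ and unsafe if $\rho>\sqrt{\pi/2}\,\Lambda(w,t)$.*

*(ii) The design is safe for all $t$ if $\rho<\pi b_w/w$, and unsafe for some $t$ if $\rho>\pi b_w/w$.*

At $w=1$ the threshold in (ii) is $\pi b_1\approx2.289$. Safety concerns the worst response, but failure can also be likely under the regression model itself.

**Proposition 6.1** *Fix $w$ and $t$. There is $\rho_0<\infty$ such that, for Gaussian designs with $p/\sqrt n\to\rho\in[\rho_0,\infty)$, some coefficient vector $\beta=\beta(X)$ satisfies*
$$\liminf_{n\to\infty}P(\text{every best model is nonregular})\ge2\Phi(t)-1,\qquad y\sim N_n(X\beta,I).$$

For $t=3$ this bound exceeds $0.997$.

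A fixed bound on $r(X)$ gives a threshold in $w$ between the orthogonal and unrestricted cases.

**Corollary 6.2** *Fix $0<r<1/2$, $0<c<(1-r)(1-2r)\sqrt{2\pi}/r$ and $c'>\sqrt{2\pi}/r$, and let $p$ be large. If $w\le c\sqrt{(\log p)/p}$, every design with $p$ predictors and $r(X)\le r$ is safe for all $t$. If $c'\sqrt{(\log p)/p}\le w\le1$, one such design is unsafe for all sufficiently large $t$, depending on $p$ and $w$.*

## 7 Summary

We have located the limits of the reduction to regular models. Without design conditions it is valid for weights up to about $2\sqrt\pi(\log p)^{3/2}/p$, and no further. For nearly orthogonal designs it is governed by the irrepresentable constant, with threshold $\Lambda(w,t)$. These results concern the exact posterior with given hyperparameters. They leave open the effect of estimating the hyperparameters, and the frequency of failure when the coefficients are drawn independently of the design.

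## Appendix A – Proof of Theorem 4.1

*Proof of (i).* For a full rank design and any vector $\beta^\circ$, the response $y=X\beta^\circ+tXG^{-1}\mathbf 1$ gives
$$H(\beta)=\tfrac12\|X(\beta-\beta^\circ)\|^2+2t\sum_i\beta_i^-, \tag{A.1}$$
up to a constant common to all models, which we drop.

*Large $t$.* Take centered orthonormal vectors $e_0,\dots,e_k$ and $0<r<1$. Put $\kappa=r/\sqrt k$, $d=\sqrt{1-r^2}$, and
$$x_0=d\,e_0-\kappa\sum_{i=1}^ke_i,\qquad x_i=e_i\ \ (1\le i\le k),\qquad\beta^\circ=(0,b_w,\dots,b_w).$$
Then $r(X)=r$, $\det G=d^2$, and
$$H(\beta)=\tfrac12d^2\beta_0^2+\tfrac12\sum_{i=1}^k(\beta_i-b_w-\kappa\beta_0)^2+2t\sum_{i=0}^k\beta_i^-. \tag{A.2}$$

Assume $2t\ge\sqrt k\,b_w$. Consider a model that contains predictor $0$ and omits $j$ of the others. Set $\beta_0=0$ and the other retained coefficients equal to $b_w$. The quadratic part of (A.2) then has derivative zero in those other coefficients, and derivative $j\kappa b_w\in[0,2t]$ in $\beta_0$. This point is therefore the minimizer. So every model containing predictor $0$ is nonregular.

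Let $t\to\infty$. By dominated convergence and (2.3), a model that omits predictor $0$ and $j$ others has
$$F\to\{w\Phi(b_w)\}^{k-j}e^{-jb_w^2/2}=\{w\Phi(b_w)\}^k.$$
For the full model, $F\to w^{k+1}\int_0^\infty\phi(u)\Phi(b_w+\kappa u/d)^k\,du$. Its ratio to the most probable regular model thus tends to
$$R_{k,r}=w\int_0^\infty\phi(u)\left\{\frac{\Phi(b_w+\kappa u/d)}{\Phi(b_w)}\right\}^kdu. \tag{A.3}$$
As $r\to1$, $R_{k,r}\to\frac w2\Phi(b_w)^{-k}$. Taking $k=p-1$ proves the claim for large $t$.

*Arbitrary $t$.* Take $k=p-2$. Choose $r$ and $t_1>t$ so that the preceding example, with objective $H_1$ and weights $F_1$ at $t_1$, has ratio greater than $R$. Put $\alpha=t/t_1$, and let $e$ be a centered unit vector orthogonal to all the $e_i$. Use the predictors $\sqrt{1-\alpha^2}\,e+\alpha x_i$, $0\le i\le k$, together with $e$ itself, indexed by $*$. Apply (A.1) with center $(\beta^\circ/\alpha,N)$.

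In the variables $\theta=\alpha(\beta_0,\dots,\beta_k)$ the objective is
$$H_1(\theta)+\tfrac12\{\beta_*-N+g(\theta)\}^2+2t\beta_*^-,$$
where $g$ is affine and does not depend on $N$. For large $N$, the minimizer in $\gamma\cup\{*\}$ consists of the minimizer of $H_1$ in $\gamma$ and $\beta_*=N-g(\theta)>0$. So $\gamma\cup\{*\}$ is regular exactly when $\gamma$ was.

The Gram determinant of $\gamma\cup\{*\}$ is $\alpha^{2|\gamma|}\det G_\gamma$. Hence, as $N\to\infty$, dominated convergence gives $F(\gamma\cup\{*\})\to wF_1(\gamma)$, while $F\to0$ for models omitting $*$. A large $N$ completes the construction. ∎

For (ii) we need a one-sided version of the inequality of Šidák (1967), whose two-sided form would lose a factor of two. Centering and exponential tilting are used for related inequalities by Nakamura and Tsuji (2025) and Mulgund (2026). We borrow that idea and prove the required estimate directly.

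**Lemma A.1** *There is an absolute constant $C$ such that, for all sufficiently large $a$, all unit vectors $u_1,\dots,u_k$ and a standard normal vector $\xi$,*
$$P(u_i'\xi\le a\text{ for all }i)\ge\{1-\delta-C\delta^2\log^2(1/\delta)\}^k,\qquad\delta=\bar\Phi(a).$$

*Proof.* Let $S_i$ be the intersection of the first $i$ half-spaces, and let $J_i=\min_\theta E[e^{\theta'\xi};\xi\in S_i]$. The minimum is attained because $S_i$ contains a neighborhood of the origin. We have $J_0=1$ and $J_k\le P(\xi\in S_k)$, so it suffices to bound $J_i/J_{i-1}$.

Let $\nu$ be $N(\theta,I)$ conditioned on $S_{i-1}$, at the minimizer $\theta$ for $J_{i-1}$. Stationarity shows that $\nu$ has mean zero. With $\mathcal E=\{x:u_i'x\le a\}$,
$$J_i/J_{i-1}=\min_\vartheta E_\nu[e^{\vartheta'x};\mathcal E].$$

Since marginals preserve log-concavity, the density of $u_i'x$ under $\nu$ is $\phi$ times a log-concave function. Such a law is the image of $\zeta\sim N(0,1)$ under a nondecreasing 1-Lipschitz map $\mathcal T$ (Caffarelli, 2000). As $E\mathcal T(\zeta)=0$, for $c\ge1$ we get
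$$\mathcal T(c)\le E(c-\zeta)^+=c+E(\zeta-c)^+\le c+\bar\Phi(c).$$
Take $c=a-2\delta$. Then $\delta_1:=\bar\Phi(c)=\delta+O(a\delta^2)\le2\delta$. So $\mathcal T(c)\le a$ and $\nu(\mathcal E^c)\le\delta_1$.

Now $W=\vartheta'x$ is centered and log-concave. With $s=E|W|$, the moment inequality that follows from Borell (1974) gives $(E|W|^q)^{1/q}\le Cqs$ for $q\ge1$. Hölder's inequality with $q=\log(1/\delta_1)$ yields $E[|W|;\mathcal E^c]\le s\varrho$, where $\varrho=O(\delta\log(1/\delta))\le1/4$. In particular $E[W^+;\mathcal E]\ge s/4$. Since $e^W\ge1+W+(W^+)^2/2$,
$$E[e^W;\mathcal E]\ge1-\delta_1-s\varrho+s^2/32\ge1-\delta_1-8\varrho^2.$$
This is the required bound. ∎

*Proof of (ii).* Put $a=\sqrt{2\log(1/w)}$ and $\delta=\bar\Phi(a)\sim w/\{2\sqrt{\pi\log(1/w)}\}$.

By (i), $k^*\le3+\log(2/w)/\bar\Phi(b_w)$. By (2.3), $0\le b_w^2-a^2=O(\delta)$, so $\bar\Phi(b_w)=\delta-O(\delta^2)$. This gives the upper bound.

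For the lower bound, let $\gamma$ be a best model with $\beta^*_{\gamma,j}=0$. Write $A(T)=w^{|T|}e^{-h(T)}$. Within $\gamma$ we have $H(\beta)\ge h(\gamma)+\frac12\|X_\gamma(\beta-\beta_\gamma^*)\|^2$. So each half-space $\{\pm\beta_j>0\}$ contributes at most $A(\gamma)/2$ to $F(\gamma)$. By Lemma 3.2(i), one of them has posterior probability at least $1-w/2$. Since $h(\gamma\setminus j)=h(\gamma)$,
$$F(\gamma)\le\frac{A(\gamma)}{2-w}=\frac w{2-w}A(\gamma\setminus j). \tag{A.4}$$

Let $T$ maximize $A$ among the subsets of $\gamma\setminus j$. As $w<1$, $T$ is regular. On the closed orthant containing $\beta_T^*$,
$$H(\beta)=h(T)+\tfrac12\|X_T(\beta-\beta_T^*)\|^2.$$
Measure distance by $\|X_T\cdot\|$. Let $\{\beta_i=0\}$ be the coordinate hyperplane nearest to $\beta^*_T$, at distance $a_i$. Its nearest point lies in the closed orthant, so $h(T\setminus i)\le h(T)+a_i^2/2$. Maximality of $A(T)$ forces $a_i\ge a$.

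Thus every wall of the orthant is at distance at least $a$. Integrating over the orthant and applying Lemma A.1 gives
$$F(T)\ge(1-\delta')^{|T|}A(T)\ge(1-\delta')^{|\gamma|-1}A(\gamma\setminus j),\qquad\delta'=\delta+C\delta^2\log^2(1/\delta).$$
This also holds if $T$ is empty. Since $F(T)\le F(\gamma)$, comparison with (A.4) yields
$$|\gamma|-1\ge\frac{\log\{(2-w)/w\}}{-\log(1-\delta')}=\frac{\log(2/w)}\delta-O\big(\log^3(1/w)\big).$$
No estimate depends on $t$. ∎

## Appendix B – Proof of Theorem 5.1

*Proof of (i).* Let $\gamma$ be a best model, with the signs $s$ of Lemma 3.2. Fix $j\in\gamma$ and put $v=\Omega_{jj}$. The eigenvalues $x$ of $G_\gamma$ satisfy $x(2-x)\ge1-r^2$. Hence $\Omega\preceq(2I-G_\gamma)/(1-r^2)$ and $v\le1/(1-r^2)<2$. For $B=\gamma\setminus j$, block inversion gives
$$\Omega_{Bj}=-v\,G_B^{-1}G_{Bj}. \tag{B.1}$$
By (3.2) and Lemma 3.2,
$$\frac{s_j\beta_j^s}v\ge\Big(\sqrt{1/v}-\sqrt{1-1/v}\Big)b-L(X)m\ge(1-2r)b-L(X)m>0.$$
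This holds for every $j\in\gamma$. So $\beta^s=\beta_\gamma^*$ and $\gamma$ is regular. ∎

*Proof of (ii).* Let $B$ and $j$ attain $L(X)$, and put $\gamma=B\cup\{j\}$. Changing the signs of columns affects none of $F$, $L$, $r$ or regularity. We may therefore assume $\Omega_{ij}\ge0$ for all $i\in\gamma$. Since $\ell'(t+b)-b=m$, we can fix $a_0>b$, depending only on $w$, $t$ and $\eta$, with
$$a_0<(1+\eta)\Lambda(w,t)\{\ell'(t+a_0)-a_0\}. \tag{B.2}$$

*A path of responses.* For $a\ge a_0$ we seek a response for which the vector $z$ in (3.4) equals $t+a$ on $\gamma$ and zero elsewhere. With $c=X'y$, this is the equation $c=z+(G-I)\mu(c)$. The Jacobian of $\mu(c)$ is a posterior covariance, of norm at most $1/(1-r)$. For $r\le1/4$ the right side is therefore a contraction in $c$. It has a unique fixed point, continuous in $a$, and we take $y=XG^{-1}c$.

*The best model along the path.* We have $\ell(0)<0$ and $\ell(t+a)>0$ for $a\ge a_0$. Also $\ell(t+a)\sim a^2/2$ as $a\to\infty$. So there is $c_0>0$ with $\ell(0)\le-c_0$ and $\ell(t+a)\ge c_0\{1+(t+a)^2\}$ for all $a\ge a_0$. If $Cr<c_0$, then (3.5) shows that $\gamma$ is the unique best model for every $a\ge a_0$.

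*The mode along the path.* Take $s=\mathbf 1$. By (3.1), $\mu_i=a+m_i$ on $\gamma$, so (3.2) becomes
$$\beta^s=a\mathbf 1-(\Omega-I)(m_i)_{i\in\gamma}.$$
As $0\le m_i\le2t$, all coordinates are positive for large $a$. At $a=a_0$, (B.1) and $\Omega_{jj}\ge1$ give
$$\beta_j^s\le a_0-L(X)\min_im_i.$$
By Lemma 3.3, $m_i\to\ell'(t+a_0)-a_0$ uniformly as $r\to0$. By (B.2), $\beta_j^s<0$ once $r\le r_0(w,t,\eta)$.

By continuity, $\min_i\beta_i^s=0$ for some $a>a_0$. There $\beta^s=\beta_\gamma^*$, so the unique best model is nonregular.

Finally, decrease $x_i'y$ slightly at the zero coordinates of $\beta_\gamma^*$, keeping the other entries of $X'y$ fixed. The minimizer is unchanged, its optimality inequalities at those coordinates become strict, and $\gamma$ remains the unique best model. Nonregularity and unique optimality then persist in a neighborhood of this response. ∎

## Appendix C – Proof of Proposition 5.1

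*Proof.* The limit was found in Section 2. Put $x=b/b_w\in(0,1)$ and $M_*=M(b+2t)=K-M(-b)$. The inequality $\Lambda\ge Kb_w$ is equivalent to $2tM_*\le x$.

Formula 7.1.13 of Abramowitz and Stegun (1964) gives $M(u)\le2/(u+\sqrt{u^2+8/\pi})$ for $u\ge0$. Equivalently, $uM(u)\le1-\frac2\pi M(u)^2$. Hence
$$2tM_*\le1-\tfrac2\pi M_*^2-bM_*. \tag{C.1}$$

On $[0,b_w]$ the function $M(-u)$ rises from $\sqrt{\pi/2}$ to $K\ge2\sqrt{\pi/2}$, and its second derivative is at least $\sqrt{\pi/2}$. Also $b_w\ge b_1>0.72$. Comparison with the chord gives
$$M_*\ge\sqrt{\pi/2}\,(1-x)(1+b_w^2x/2)\ge\sqrt{\pi/2}\,(1-x)(1+x/4).$$
Since $b_w\sqrt{\pi/2}>0.9$,
$$\tfrac2\pi M_*^2+bM_*\ge(1-x)(1+x/4)(1-x/10)\ge1-x.$$
Substituting in (C.1) completes the proof. ∎

## Appendix D – Proofs for Section 6

*Proof of Corollary 6.1.* The columns are independent and uniform on the unit sphere of an $(n-1)$-dimensional space. When $p=o(n)$, all singular values of an $(n-1)\times p$ standard Gaussian matrix are $\sqrt n(1+o_P(1))$ (Davidson and Szarek, 2001). Hence $r=o_P(1)$.

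For each $j$, the variables $\sqrt n\,G_{ij}$, $i\ne j$, are independent and identically distributed, and their absolute moments converge to those of $N(0,1)$. A fourth moment bound for sample averages and a union bound over $j$ give, uniformly in $j$,
$$\sum_{i\ne j}|G_{ij}|=\big(\sqrt{2/\pi}+o_P(1)\big)\frac p{\sqrt n},\qquad\sum_{i\ne j}G_{ij}^2=(1+o_P(1))\frac pn. \tag{D.1}$$
Uniformly in $B$ and $j\notin B$,
$$\|(G_B^{-1}-I)G_{Bj}\|_1\le\sqrt p\,\frac r{1-r}\|G_{Bj}\|=o_P(p/\sqrt n).$$
So $L(X)=(\sqrt{2/\pi}+o_P(1))\,p/\sqrt n$. Now apply Theorem 5.1 and Proposition 5.1. ∎

*Proof of Proposition 6.1.* Define
$$\psi(u)=\ell'(u)\,1_{\{|u|>t+b\}},\qquad\chi(u)=(u-t\operatorname{sgn}u)\,1_{\{|u|>t+b\}}.$$
The difference $\psi-\chi$ is odd, vanishes for $|u|\le t+b$, and equals $2tM(u+t)/Z_t(u)>0$ for $u>t+b$. Therefore $\bar m=E(\psi-\chi)(1+\zeta)>0$ for $\zeta\sim N(0,1)$. Put
$$\rho_0=\sqrt{\pi/2}\,(2t+b)/\bar m,\qquad L_0=\sqrt{2/\pi}\,\rho.$$

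Condition on $X$, and change signs so that $g_i=-G_{1i}\ge0$ for $i\ge2$. Set $g_1=0$. By (D.1) and a subsequence argument, we may assume $r\to0$, $\sum g_i\to L_0$ and $\|g\|=O(p^{-1/2})$. Choose $\beta$ so that $c=X'y\sim N(G\beta,G)$ has
$$Ec_1=-L_0E\chi(1+\zeta),\qquad Ec_i=1\quad(i\ge2).$$

Let $\gamma$ be any best model, with mean $\mu$ and mode $\beta^*$, both extended by zeros. All estimates below are uniform in this choice. Let $z$ be as in (3.4), and put $z^*=c-(G-I)\beta^*$. The optimality conditions give $\beta_i^*=\operatorname{sgn}(z_i^*)(|z_i^*|-t)^+$ on $\gamma$. These conditions and (3.1) show that $\|\beta^*\|$ and $\|\mu\|$ are $O_P(\sqrt p)$. Hence
$$\|z-c\|+\|z^*-c\|=o_P(\sqrt p). \tag{D.2}$$

Apply (3.5) to single additions and deletions. For each $\eta>0$ and all large $n$,
$$|z_i|\ge t+b+\eta\ \Rightarrow\ i\in\gamma,\qquad|z_i|\le t+b-\eta\ \Rightarrow\ i\notin\gamma. \tag{D.3}$$
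Call $i$ good if $|c_i|\le1/\eta$, $\big||c_i|-t-b\big|\ge2\eta$ and $|z_i-c_i|\le\eta$. The proportion of other indices tends to zero in probability as $n\to\infty$ and then $\eta\to0$.

The function $\ell'$ is 1-Lipschitz, by the Brascamp–Lieb inequality. So for good indices, (D.3) and Lemma 3.3 give
$$|\mu_i-\psi(c_i)|+|\beta_i^*-\chi(c_i)|\le2|z_i-c_i|+|z_i^*-c_i|+o(1).$$
For the other indices this holds with $O(1)$ in place of $o(1)$. Indeed, $|\mu_i-z_i|\le t$ and $|\beta_i^*-z_i^*|\le t$ on $\gamma$, while $z_i$ is bounded off $\gamma$, and $\psi(u)-u$ and $\chi(u)-u$ are bounded. With (D.2) we conclude that
$$\|\mu-\psi(c)\|+\|\beta^*-\chi(c)\|=o_P(\sqrt p).$$

By Gebelein (1941), the correlation between square integrable functions of two jointly normal variables is at most the absolute correlation of those variables. Hence $g'\psi(c)$ and $g'\chi(c)$ have variances $O(\|g\|^2+r)\to0$. With $\zeta_1=c_1-Ec_1\sim N(0,1)$, the Cauchy–Schwarz inequality now gives
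$$z_1^*=c_1+g'\beta^*=\zeta_1+o_P(1),\qquad z_1=c_1+g'\mu=\zeta_1+L_0\bar m+o_P(1).$$
Since $L_0\bar m\ge2t+b$, on the event $|\zeta_1|<t-2\eta$ we have $1\in\gamma$ and $\beta_1^*=0$, apart from an event of vanishing probability. Let $\eta\to0$. ∎

*Proof of Corollary 6.2.* If $r(X)\le r$, then $L(X)\le\sqrt p\,r/(1-r)$. For $w\le c\sqrt{(\log p)/p}$, Proposition 5.1 and $b_w\ge\sqrt{2\log(1/w)}$ give $\Lambda(w,t)\ge(1-o(1))\sqrt{2\pi p}/c$. Theorem 5.1(i) proves the first claim.

For the second, use the design of (A.2) with $k=p-1$ and the given $r$. Put $u_0=r\sqrt{(\log k)/k}$. Here $b_w=O(\sqrt{\log k})$, so $b_wu_0\to0$. Consequently $(\log\Phi)'\ge(1-o(1))/K$ on $[b_w,b_w+u_0]$, uniformly over the stated range of $w$. Restricting (A.3) to $u\ge\sqrt{\log k}$ gives
$$R_{k,r}\ge w\,\bar\Phi(\sqrt{\log k})\exp\{(1-o(1))ku_0/K\}\ge k^{-1+rc'/\sqrt{2\pi}-o(1)}\to\infty.$$
For large $p$ and then large $t$, the nonregular full model is therefore more probable than every regular model. ∎
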